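# The Exact Dimension-Free Convergence Exponent of the Adaptive Remote Stochastic Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive remote stochastic gradient method (ARSG) has a published $O(\log(T)/T)$ rate for strongly convex problems. That rate is independent of the dimension, but it assumes a step size condition involving the method's own trajectory. We determine the best possible exponent without this condition. Let $G_\infty$ bound the gradient entries, let $\epsilon<G_\infty^2$ be the floor of the second moment estimate, and put
$$\theta=\frac2\pi\arcsin\big((\epsilon/G_\infty^2)^{1/4}\big).$$
Assume that the averaging coefficients stay bounded away from 1. For every $\delta>0$, budget $T$ and nonincreasing step size schedule, we construct a strongly convex function in dimension $O(T)$, with bounded $\ell_1$ gradient norm, on which projected ARSG with exact gradients has error $\Omega(T^{-\theta-\delta})$. The bound holds for every average of the iterates. Conversely, step sizes $\alpha/t$ with large enough $\alpha$ give expected error $O(T^{-\theta+\delta})$ uniformly in the dimension, for stochastic gradients of bounded norm. For convex Lipschitz problems of bounded Euclidean diameter, the exponent is $\theta/2$. No bound on the smoothness constant is imposed. The results also cover AMSGRAD with the same floor.

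## 1. Introduction and related work

Up to logarithms, projected SGD has error $1/\sqrt T$ on convex Lipschitz problems and $1/T$ on strongly convex ones, in every dimension [6]. Whether adaptive methods keep these rates matters when there are as many parameters as iterations. Earlier results fall into two groups.

The first group consists of upper bounds. AMSGRAD [2] makes the preconditioner monotone by taking a running maximum. Its regret bounds [2, 3] contain a sum over all coordinates. SAdam [4] has $O(d\log T)$ regret for strongly convex losses, but it removes the square root from the preconditioner and sends $\beta_2$ to 1. Chen et al. [1] propose ARSG, which combines the running maximum with remote gradient observation, equivalently quasi-hyperbolic momentum [5]. They keep the square root and a constant $\beta_2$. For steps $\alpha/t$ they state an $O(\log T)$ regret bound that does not involve the dimension [1, Theorem 3]. It requires
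$$\alpha\ \ge\ \max_i\frac{t\,\hat v_{t,i}^{1/2}-(t-1)\,\hat v_{t-1,i}^{1/2}}{(1-\beta_1(1-\mu))\lambda}\qquad\text{for all }t\le T. \tag{1}$$
This condition depends on the run. A fixed increase of one entry of $\hat v_t$ makes its right side of order $t$.

The second group consists of lower bounds. The counterexamples of [2] concern ADAM and are repaired by the running maximum. Yang et al. [7] make the scalar version of AMSGRAD arbitrarily slow by using unbounded noise. Das et al. [8] show a dependence on the dimension for ADAM on quadratics. Vaswani et al. [9] prove an $\Omega(1/T)$ bound for AMSGRAD on the logistic loss, and Preobrazhenskaia et al. [10] give tight last iterate rates for scalar ADAGRAD. We know of no earlier result showing that the running maximum loses a power of $T$ against SGD on a fixed convex function with bounded gradients, under every decreasing schedule and every averaging of the iterates.

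Our contributions are the following.

- We show that condition (1) cannot be removed. Whenever $\epsilon<G_\infty^2$, the worst-case regret over all dimensions is polynomial in $T$. This holds for all observation factors and all nonincreasing step sizes, provided that the averaging coefficients stay bounded away from 1.
- We prove dimension-free upper bounds with matching exponents. They need no condition on the trajectory and allow constant momentum.
- We derive the exponent from a dynamic system for one coordinate, which quantifies the role of $\epsilon$.

Several tools are borrowed. The lower bound builds a function from its tangent quadratics, as in convex interpolation [11], and spends fresh coordinates at each step, as in [12]. The upper bound sums convexity inequalities against a kernel, following Zames and Falb [13], and adapts the suffix averaging argument of Shamir and Zhang [6]. Inequality (7) below is a classical case of the angle between past and future studied by Helson and Szegő [14].

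## 2. Method

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max(a,0)$. Squares, roots, quotients and maxima of vectors are elementwise. The feasible set is $\mathcal F\subset\mathbb R^d$, and $x^*$ minimizes $f$ on $\mathcal F$, with value $f^*$. For a positive vector $q$, the projection $\Pi_{\mathcal F,q}(y)$ minimizes $\sum_iq_i(x_i-y_i)^2$ over $x\in\mathcal F$. We put $\langle\tau\rangle=\min(1,|\tau|)$ and $S_t=\sum_{j<t}\alpha_j$.

**Algorithm 1 (ARSG [1]).** Start from $x_1\in\mathcal F$, $m_0=v_0=0$ and $\hat v_0=\epsilon\mathbf 1$. Given the gradient observation $g_t$ at $x_t$, set
$$\begin{aligned}
m_t&=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t, & p_t&=(1-\mu_t)m_t+\mu_tg_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \hat v_t&=\max(\hat v_{t-1},v_t),\\
q_t&=\sqrt{\hat v_t}, & x_{t+1}&=\Pi_{\mathcal F,q_t}(x_t-\alpha_tp_t/q_t).
\end{aligned}$$

Throughout, the coefficients are deterministic and satisfy
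$$\alpha_t>0,\qquad 0\le\mu_t\le1,\qquad 0\le\beta_{1t}\le\beta<1,\qquad 0\le\beta_2<1.$$
The numbers $\beta,\beta_2,\epsilon$ do not depend on $T$. The case $\mu_t=0$ is AMSGRAD in the form analyzed in [3].

We use three properties of the direction $p_t$. First, it is a convex combination of $m_{t-1}$ and $g_t$, with weight at least $1-\beta$ on $g_t$. Second, unrolling the recursion gives
$$p_t=\sum_{j\le t}c_{tj}g_j,\qquad 0\le c_{tj}\le\beta^{t-j},\qquad 1-\beta^t\le\sum_jc_{tj}\le1. \tag{2}$$
Third, the identity $m_t-g_t=\beta_{1t}(m_{t-1}-g_{t-1})-\beta_{1t}(g_t-g_{t-1})$, with $g_0=0$, gives
$$\sum_t|p_{t,i}-g_{t,i}|\le\frac1{1-\beta}\sum_t|g_{t,i}-g_{t-1,i}|. \tag{3}$$

If $\|g_t\|_\infty\le G_\infty$, each entry of $q_t/\sqrt\epsilon$ is nondecreasing and lies in $[1,K]$, where $K=G_\infty/\sqrt\epsilon$. We assume $K>1$, since otherwise the preconditioner never changes. Define
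$$s_*=\frac2\pi\arccos\frac1{\sqrt K},\qquad \theta=1-s_*.$$

## 3. The critical exponent from dynamic system analysis

Take $\epsilon=1$. In the time variable $\sigma=S_t$, one coordinate approximately follows $q(\sigma)\dot x(\sigma)=-g(\sigma)$, where $q$ is nondecreasing with values in $[1,K]$.

A path can stay on one level set of a convex function only if
$$\langle g(\sigma),x(\sigma)-x(\sigma+\tau)\rangle\ge0\qquad\text{for all }\sigma,\tau. \tag{4}$$
To stall the method, we want (4) together with a large value of $\langle g(\sigma),x(\sigma)\rangle$. The latter leaves room for the origin to be much better than the whole path.

A *pulse* is a smooth compactly supported function $\varphi$ that equals 1 near 0, is nondecreasing on $(-\infty,0]$, and is nonincreasing on $[0,\infty)$. Suppose that a coordinate rises along $\varphi$ with $q=1$ and falls with $q=K$. Its gradient is then $\psi=-\varphi'$ on the negative axis and $\psi=-K\varphi'$ on the positive axis. Its integrated contribution to (4) at lag $u$ is
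$$H(u)=\int\psi(y)\big(\varphi(y)-\varphi(y+u)\big)\,dy.$$
For large $|u|$ this equals $(K-1)/2>0$. For small negative $u$ it is negative, because a gradient flow descends. We repair this defect by running shorter pulses on other coordinates, giving weight $\rho^s$ to pulses of duration $\rho$. The next theorem identifies the threshold for $s$. Write
$$\mathcal E(w)=\iint w(\sigma)w(u)\,|\sigma-u|^{-s}\,du\,d\sigma .$$

**Theorem 1.** Let $K>1$ and $0<s<1$.

(a) If $s>s_*$, then for every bounded compactly supported $w$ and every nondecreasing $q:\mathbb R\to[1,K]$,
$$\iint_{u<\sigma}\frac{q(\sigma)w(\sigma)w(u)}{(\sigma-u)^{s}}\,du\,d\sigma\ \ge\ \frac{1-\sqrt K\cos(\pi s/2)}4\,\mathcal E(w)\ \ge\ 0. \tag{5}$$

(b) If $s<s_*$, there are a pulse $\varphi$ and a constant $c>0$ such that
$$\int_0^1\rho^{s-1}H(\tau/\rho)\,d\rho\ \ge\ c\,\langle\tau\rangle^s\qquad\text{for all }\tau\in\mathbb R. \tag{6}$$

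Part (b) yields a hierarchy of pulses with durations from $1/T$ to 1. The shortest pulses are repaired by the discretization error of the method, which has order $1/T$. The hierarchy amplifies this error by $T^s$. Part (a) is the inequality that rules out any larger exponent.

## 4. Convergence analysis

We use the following assumptions.

**A1:** $\mathcal F$ is compact and convex, with Euclidean diameter at most $D$. The function $f$ is convex and $G_2$-Lipschitz on $\mathcal F$.

**A2:** The observations satisfy $\|g_t\|_\infty\le G_\infty$ and $\|g_t\|\le G_2$.

**A3:** The conditional mean of $g_t$ given the past is a subgradient of $f$ at $x_t$.

The lower bound uses no noise, and it also respects the $\ell_1$ gradient bound assumed in [1].

**Theorem 2.** Fix $0<s<s_*$. There are $c,C>0$, depending only on $K,s,\beta,\beta_2$, with the following property. Let $\lambda>0$ and $T\ge2$. Take any coefficients as in Section 2 with $\alpha_t$ nonincreasing; the sequences may depend on $T$ and $\lambda$. Then there are a dimension $d\le CT$, a compact convex set $\mathcal F$, a point $x_1\in\mathcal F$ and a $\lambda$-strongly convex $C^\infty$ function $f$ such that
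$$\|\nabla f\|_\infty\le G_\infty\ \text{ and }\ \|\nabla f\|_1\le CG_\infty\ \text{ on }\mathcal F,\qquad \operatorname{diam}\mathcal F\le\frac{CG_\infty}\lambda T^{(s-1)/2},$$
and Algorithm 1 with $g_t=\nabla f(x_t)$ satisfies
$$f(x)-f^*\ \ge\ \frac{cG_\infty^2}{\lambda}\,T^{s-1}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_T\}.$$
In particular, the choice $\lambda=CG_\infty T^{(s-1)/2}/D$ gives a convex problem of diameter at most $D$ with error at least $(c/C)\,G_\infty D\,T^{(s-1)/2}$.

For fixed $\lambda$, the regret on this instance is $\Omega(T^s)$, although the loss is the same in every round. Thus no choice of $\alpha$ made in advance gives the logarithmic regret that [1] states under (1). Since $d=O(T)$, a rate of the form $d^{\,p}\operatorname{polylog}(T)/T$ requires $p\ge s_*$.

The smoothness constant of the instance depends on $T$. The bound in [1, Theorem 3] does not involve that constant.

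**Theorem 3.** Assume A1–A3 and fix $s_*<s<1$.

(a) Let $f$ be $\lambda$-strongly convex. There is $C_1=C_1(K,s)$ such that the steps $\alpha_t=\alpha/t$ with $\alpha\ge C_1\sqrt\epsilon/\lambda$ give
$$\mathbb Ef(x_t)-f^*\le C\,t^{s-1}\qquad\text{for all }t\ge1.$$
Hence $\sum_{t\le T}(\mathbb Ef(x_t)-f^*)=O(T^s)$.

(b) For $\alpha>0$ and $T\ge2$, the constant step $\alpha_t=\alpha T^{-(1+s)/2}$ gives
$$\mathbb Ef(x_T)-f^*\le C\,T^{(s-1)/2}\log T .$$

The constant $C$ depends only on $s,\alpha,\beta,\epsilon,G_\infty,G_2,D$, and in (a) on $\lambda$.

Letting $s$ approach $s_*$ from both sides determines the exponents. Consider guarantees $O(T^{-p})$ for nonincreasing schedules, whose constants may depend on the gradient norm bounds but not on the dimension or the smoothness constant. The supremum of the attainable $p$ is $\theta$ for strongly convex problems and $\theta/2$ for convex problems. The observation factor has no effect on either exponent.

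A preconditioner that can change by a factor $K=2$ already gives $\theta=1/2$, and $K=4$ gives $\theta=1/3$. With $G_\infty=1$, the two defaults $\epsilon=10^{-3}$ and $\epsilon=10^{-8}$ of [1] give $\theta\approx0.114$ and $\theta\approx0.0064$. These are asymptotic worst cases and do not predict behavior on a particular network.

All proofs are in the supplementary materials.

## 5. Conclusions

For projected ARSG with nonincreasing step sizes and averaging coefficients bounded away from 1, the running maximum multiplies the dimension-free exponents of SGD by exactly $\theta$. This holds on both convex and strongly convex Lipschitz problems. The exponent 1 of [1, Theorem 3] is lost as soon as $\epsilon$ is small enough for the preconditioner to adapt. We have not determined the subpolynomial factors at the critical exponent. The lower bound does not cover increasing schedules or averaging coefficients that tend to 1.

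# Supplementary materials

## A. Proof of Theorem 1

**Part (a).** Let $w_-$ and $w_+$ be the restrictions of $w$ to the two sides of a point, which we take to be 0. Write $\mathcal E(\cdot,\cdot)$ for the bilinear form of $\mathcal E$. We first show that
$$|\mathcal E(w_-,w_+)|\le\cos(\pi s/2)\sqrt{\mathcal E(w_-)\,\mathcal E(w_+)}. \tag{7}$$

Substitute $\tilde w_\pm(y)=e^{(1-s/2)y}w(\pm e^y)$. Then $\mathcal E(w_\pm)$ becomes a convolution form with kernel $|2\sinh(y/2)|^{-s}$. The cross term has kernel $(2\cosh(y/2))^{-s}$. Put $z=s/2+i\xi$ and let $B$ be the beta function. The Fourier transforms of these two kernels are
$$2\operatorname{Re}B(z,1-s)=\frac2\pi\,\Gamma(1-s)\,|\Gamma(z)|^2\sin\frac{\pi s}2\,\cosh\pi\xi,\qquad B(z,\bar z)=\frac{|\Gamma(z)|^2}{\Gamma(s)}.$$
Both are positive, and the second divided by the first is $\cos(\pi s/2)/\cosh\pi\xi$. Plancherel's theorem and the Cauchy–Schwarz inequality give (7). In particular $\mathcal E\ge0$.

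Up to a null set, every admissible $q$ is a mixture of the functions $1+(K-1)\mathbf 1_{\sigma>\sigma_0}$ with $\sigma_0\in[-\infty,\infty]$. For such a function, split $w$ at $\sigma_0$. By (7), the left side of (5) is
$$\tfrac12\mathcal E(w_-)+\tfrac K2\mathcal E(w_+)+K\mathcal E(w_-,w_+)\ \ge\ \tfrac12\big(1-\sqrt K\cos\tfrac{\pi s}2\big)\big(\mathcal E(w_-)+K\mathcal E(w_+)\big).$$
Since $\mathcal E(w)\le2\mathcal E(w_-)+2\mathcal E(w_+)$, this proves (5).

**Part (b).** Let $U,V$ be independent, positive, bounded random variables with densities, and let $U',V'$ be independent copies. Take $\varphi(y)=\mathbb P(-U<y<V)$. Then
$$\int\psi(y)\varphi(y+u)\,dy=K\,\mathbb E\varphi(V'+u)-\mathbb E\varphi(u-U').$$
For $u>0$, put
$$P_U=\mathbb P(|U-U'|\le u),\qquad P_V=\mathbb P(|V-V'|\le u),\qquad P_+=\mathbb P(U+V\le u).$$
The symmetry of $U-U'$ and $V-V'$ gives
$$H(u)=\tfrac K2P_V+\tfrac12P_U-P_+,\qquad H(-u)=KP_+-\tfrac K2P_V-\tfrac12P_U. \tag{8}$$
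We always have $H(u)\ge0$, because $P_U\ge\mathbb P(U\le u)^2$, $P_V\ge\mathbb P(V\le u)^2$ and $P_+\le\mathbb P(U\le u)\mathbb P(V\le u)$.

Choose $a$ with $s<2a<s_*$ and put $r=\cos\pi a$, so that $Kr^2>1$. Give $U$ the density $f_U(y)=ay^{a-1}$ on $(0,1)$. Give $V$ the density $f_V(y)=ray^{a-1}$ on $(0,r^{-1/a})$. By (8),
$$\frac d{du}H(-u)=Kf_{U+V}(u)-Kf_{V-V'}(u)-f_{U-U'}(u).$$
Let $b(u)=a^2B(a,1-2a)u^{2a-1}$. Extending the convolution integrals to infinity gives $f_{U-U'}\le b$ and $f_{V-V'}\le r^2b$. We consider two ranges.

- For $u<1$, we have $f_{U+V}(u)=ra^2B(a,a)u^{2a-1}=2r^2b(u)$, because $B(a,a)=2\cos(\pi a)B(a,1-2a)$. The derivative is therefore at least $(Kr^2-1)b(u)>0$.
- For $u>1$, we have $f_{U-U'}(u)=0$. Since $f_V$ is nonincreasing on $(0,\infty)$, also $f_{U+V}(u)=\mathbb Ef_V(u-U)\ge\mathbb Ef_V(u+V')=f_{V-V'}(u)$.

Hence $H\ge0$ on $\mathbb R$.

This $\varphi$ has a cusp at 0. To obtain a pulse, add to $U$ and $V$ independent variables with smooth densities supported in $[\delta,2\delta]$, where $\delta\le1$. Let $H_\delta$ be the resulting function.

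The three probabilities in (8) are $O(u^{2a})$ uniformly in $\delta$. For $P_U$ and $P_V$, this holds because the bound $b$ gives every interval of length $2u$ probability $O(u^{2a})$. For $P_+$, it follows from the product bound above. Also $H_\delta\to H$ pointwise as $\delta\to0$, and $H_\delta=H=(K-1)/2$ outside a fixed interval $[-u_1,u_1]$. Since $2a>s$, dominated convergence gives
$$\int|H_\delta(u)-H(u)|\,|u|^{-1-s}du\to0.$$
As $H\ge0$, it follows that for small $\delta$ and every $u_0>0$,
$$\int_{u_0}^\infty H_\delta(\pm u)\,u^{-1-s}du\ \ge\ \frac{K-1}{4s}\max(u_0,u_1)^{-s}.$$
The substitution $u=|\tau|/\rho$ turns this into (6). ∎

## B. Proof of Theorem 2

Replacing $f(x)$ by $\sqrt\epsilon\,Rf(x/R)$ and $\alpha_t$ by $R\alpha_t$ turns a run with floor 1 into a run with floor $\epsilon$. It multiplies the strong convexity constant by $\sqrt\epsilon/R$. We may therefore take $\epsilon=1$ and prove the theorem for one small constant $\lambda$ of our choice. We also lower $K$ slightly, keeping $s<s_*$. It then suffices to obtain $\|\nabla f\|_\infty\le K+O(\lambda)$.

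We choose parameters $h,\omega,N,\omega',P,\lambda$ in this order. After Step 1, constants $C$ may depend on $h$. Constants $C'$ may also depend on $\omega,N,\omega'$, and constants $C''$ also on $P$. None depends on $T$ or on the coefficient sequences.

We first prescribe the vectors $g_t$, and then construct a function that has them as gradients.

### Step 1: the ideal hierarchy

Take $\varphi$ from Theorem 1(b), with $\varphi=1$ on $[-\delta,\delta]$. Put $\Delta=T^{s-1}$. For each *level* $k\ge0$, define a duration, height, slope and weight by
$$\rho_k=e^{-hk},\qquad A_k=\sqrt\Delta\,\rho_k^{(1+s)/2},\qquad\gamma_k=\frac{A_k}{\rho_k}=(T\rho_k)^{(s-1)/2},\qquad W_k=A_k\gamma_k=\Delta\rho_k^s.$$
For $j\in\mathbb Z$, the pulse $i=(k,j)$ has center $\sigma_i=jh\rho_k$, and
$$X_i(\sigma)=A_k\,\varphi(\sigma/\rho_k-jh),\qquad\Gamma_i(\sigma)=\gamma_k\,\psi(\sigma/\rho_k-jh).$$
We claim that for small $h$ there is $c_0\in(0,1]$ such that
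$$\sum_i\Gamma_i(\sigma)\big(X_i(\sigma)-X_i(\sigma+\tau)\big)\ge4c_0\Delta\langle\tau\rangle^s,\qquad\sum_i\Gamma_i(\sigma)X_i(\sigma)\ge4c_0\Delta. \tag{9}$$

A Riemann sum of mesh $h$ differs from its integral by at most $h$ times the total variation. The function $y\mapsto\psi(y)(\varphi(y)-\varphi(y+u))$ has variation $O(\langle u\rangle)$. Since $|H(u)|+|uH'(u)|=O(\langle u\rangle)$, the function $z\mapsto e^{-sz}H(\tau e^z)$ has variation $O(\langle\tau\rangle^s)$ on $[0,\infty)$. Summing over $j$ and then over $k$ shows that $h^2/\Delta$ times the first sum in (9) equals
$$\int_0^1\rho^{s-1}H(\tau/\rho)\,d\rho+O\big(h\langle\tau\rangle^s\big).$$
So (6) gives the first inequality. The second follows by taking $\tau$ larger than every support length.

Fix $h$. At any time, at most $C$ pulses of each level are nonzero. Splitting a geometric sum at $\rho_k=|\tau|/\omega$ gives
$$\sum_kW_k\min(\omega,|\tau|/\rho_k)\le C\omega^{1-s}\Delta\langle\tau\rangle^s\qquad(0<\omega\le1). \tag{10}$$

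### Step 2: prescribing the gradients

Let $n$ be the number of $t\le T$ with $\alpha_t\ge1/T$. If $n=0$, go directly to Step 5, using only coordinate 0 and $x_1=0$. Otherwise, in Steps 2–4 we continue the schedule by $\alpha_t=\alpha_n$ for all $t>n$, and continue the other coefficients in any admissible way. This does not affect $x_1,\dots,x_{n+1}$. Put $\bar\alpha_t=\min(\alpha_t,\sqrt\Delta)\ge1/T$.

Level $k$ is *active* at time $t$ if $\alpha_t\le\omega'A_k$. Once active it stays active, and we let $t_k$ be the first such time. Since $A_k=T^{-1}(T\rho_k)^{(1+s)/2}$, activity implies
$$\gamma_k\le(\omega')^{(1-s)/(1+s)},\qquad\alpha_t\le\omega'\rho_k,\qquad\alpha_t=\bar\alpha_t.$$
Geometric summation gives, at each time $t$,
$$\sum_{k\text{ active}}\gamma_k\le C,\qquad\sum_{k\text{ active}}\frac{\alpha_t}{\rho_k}\le C\omega',\qquad\sum_kA_k\le C\sqrt\Delta,\qquad\sum_{k\text{ inactive}}W_k\le C'\bar\alpha_t. \tag{11}$$
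For the last bound, the levels with $\rho_k<1/T$ contribute at most $C/T$. The other inactive levels satisfy $W_k\le A_k\le\min(\alpha_t/\omega',\sqrt\Delta)$.

Assign a coordinate to each pulse with $t_k\le n$ whose support meets $[S_{t_k},S_n]$. Level $k$ receives at most $C+C(S_n-S_{t_k})/\rho_k$ coordinates, and $O(\log T)$ levels are used. By (11), there are $O(T)$ coordinates in total. Call a pulse *late* if $\sigma_i\le S_{t_k}$, and *regular* otherwise.

Each regular pulse needs $N$ consecutive steps in which to raise its entry of $q_t$. Partition the steps into blocks of $N$. A block is admissible for pulse $i$ if its time interval lies in $[\sigma_i,\sigma_i+\delta\rho_k]$, where $\Gamma_i=0$. For small $\omega'$, the admissible blocks have total duration at least $\delta\rho_k-2N\omega'\rho_k\ge\delta\rho_k/2$.

Let each regular pulse spread unit mass over its admissible blocks, in proportion to their durations. By (11), a block starting at step $t$ receives mass at most
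$$CN\sum_{k\text{ active}}\alpha_t/\rho_k\le CN\omega'\le1.$$
Hall's marriage theorem therefore assigns distinct admissible blocks to all regular pulses.

Put $\chi_i=1$ for regular pulses and $\chi_i=\sqrt K$ for late ones. Prescribe $g_{t,i}=0$ for $t<t_k$, and
$$g_{t,i}=\Gamma_i(S_t)/\chi_i+K\,\mathbf 1\{t\text{ is in the block assigned to }i\}\qquad(t\ge t_k).$$
We call the last term a *spike*. Late pulses have no spike, and the factor $\chi_i$ lets them fall at the correct speed with $q_{t,i}=1$.

Write $y_{t,i}=x_{t,i}/\chi_i$. Constrain $y_{t,i}$ to $[0,(1-\omega)A_k]$, and start it at $(X_i(S_{t_k})-\omega A_k)_+$. On a box, the projection is coordinatewise clipping. Finally, put $\kappa=(1-\beta)/2$, and take $\omega'$ small enough that $|\Gamma_i|\le\kappa$ on all used levels.

### Step 3: the iterates follow the pulses

A gradient entry of size at most 1 cannot increase $\hat v_{t,i}\ge1$. Hence $q_{t,i}=1$ before the spike, and at all times for a late pulse. After the spike, $q_{t,i}\in[K\sqrt{1-\beta_2^N},K]$.

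Compare the unclipped increment $-\alpha_tp_{t,i}/(\chi_iq_{t,i})$ of $y_{t,i}$ with $X_i(S_{t+1})-X_i(S_t)$. The sum over $t\ge t_k$ of the absolute differences has four parts:

- replacing $p_{t,i}$ by $g_{t,i}$ costs at most $C\alpha_{t_k}$, by (3);
- the spike costs at most $KN\alpha_{t_k}$;
- replacing $q_{t,i}$ by $K$ after the spike costs at most $CA_k\big((1-\beta_2^N)^{-1/2}-1\big)$;
- the Riemann sum for $X_i'$ costs at most $C\alpha_{t_k}$.

Recall that $\alpha_{t_k}\le\omega'A_k$. Choose $N$ large and then $\omega'$ small, so that the total is at most $\omega A_k$.

For a regular pulse, $p_{t,i}\le0$ before the spike. At the first spike step, both $m_{t,i}$ and $p_{t,i}$ are at least $(1-\beta)K-\kappa>0$, and they remain nonnegative afterwards. So the coordinate first rises, clipped only from above, and then falls, clipped only at zero.

During the rise, $y_{t,i}$ is within $2\omega A_k$ of $X_i(S_t)$. It starts the fall in $[(1-2\omega)A_k,(1-\omega)A_k]$, so during the fall it lies in $[X_i(S_t)-3\omega A_k,\,X_i(S_t)]$. A late pulse only falls, and satisfies the same inclusion. Thus, for $t\ge t_k$,
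$$|y_{t,i}-X_i(S_t)|\le3\omega A_k,\qquad y_{t,i}=0\ \text{ whenever }X_i(S_t)=0. \tag{12}$$
Before $t_k$ the coordinate does not move. At any time, at most $C$ coordinates of each level are therefore nonzero, and $\|x_t\|_1\le C\sqrt\Delta$.

Take $t\ne u$ in $\{1,\dots,n\}$, and put $r=\min(t,u)$ and $\tau=S_u-S_t$. Suppose that level $k$ is active at $r$. The bound (3) and the monotonicity of the steps give
$$|y_{t,i}-y_{u,i}|\le C\gamma_k|\tau|+C'\bar\alpha_r. \tag{13}$$
Combining (12) and (13),
$$|\Gamma_i(S_t)|\,\big|(y_{t,i}-y_{u,i})-(X_i(S_t)-X_i(S_u))\big|\le CW_k\min(\omega,|\tau|/\rho_k)+C'\gamma_k\bar\alpha_r.$$
A level that is inactive at $r$ contributes at most $CW_k$ in absolute value, both to (9) and to the part of $\langle g_t,x_t-x_u\rangle$ without spikes.

At most one coordinate has a spike at time $t$, and the spike contributes $K(y_{t,i}-y_{u,i})$. This is nonnegative if $u>t$. If $u<t$, the coordinate decreases in at most $N$ steps between $u$ and $t$, so the contribution is at least $-K^2N\bar\alpha_u$.

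Now choose $\omega$ so that the error in (10), with its constant, is at most $c_0\Delta\langle\tau\rangle^s$. Then (9) and (11) give, on the pulse coordinates,
$$\langle g_t,x_t-x_u\rangle\ge3c_0\Delta\langle\tau\rangle^s-C'\bar\alpha_r,\qquad\langle g_t,x_t\rangle\ge3c_0\Delta-C'\bar\alpha_t. \tag{14}$$
For the second inequality, (12) causes an error of at most $C\omega\Delta$, and the spike contributes nonnegatively.

Finally, we have $|y_{t,i}-y_{u,i}|\le A_k$ and $A_k^2\le W_k$. Together with (10), (11) and (13), these give
$$\|x_t-x_u\|^2\le C'\big(\Delta\langle\tau\rangle^s+\bar\alpha_r\big). \tag{15}$$

### Step 4: absorbing the discretization errors

For each $t\le n$, add $P$ coordinates constrained to $[0,z_t]$, where $z_t=\kappa^2\bar\alpha_t$. Give them gradient $-\kappa$ at step $t-1$, gradient 1 at step $t$, and gradient 0 otherwise. They start at 0, except that the group $t=1$ starts at $z_1$. Their entries of $q$ stay equal to 1.

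At step $t-1$ the direction is at most $-2\kappa^2$, so these coordinates reach $z_t$. At step $t$ the direction and the momentum are at least $\kappa$, so they return to 0 and stay there. Hence the new coordinates add at least $Pz_t$ to both inner products in (14).

Choose $P$ with $P\kappa^2/2\ge C'+1$, for the constant $C'$ in (14). With the new coordinates included, (15) holds with $C''$ in place of $C'$. Moreover,
$$\|x_t\|_1\le C''\sqrt\Delta,\qquad\|g_t\|_1\le C'',\qquad\|g_t\|_\infty\le K.$$

### Step 5: the function

Add a last coordinate $x^{(0)}\ge0$, with unit vector $e_0$. It starts at 0, and its prescribed gradient is 0. Put $b=\sqrt{c_0\Delta}/2$ and $F_t=2c_0\Delta+Pz_t/2$. Define
$$\pi_0(x)=4b^2-bx^{(0)}+\tfrac\lambda2\|x\|^2,\qquad\pi_t(x)=F_t+\langle g_t,x-x_t\rangle+\tfrac\lambda2\|x-x_t\|^2\quad(1\le t\le n).$$
For a small enough constant $\lambda\le1/8$, Steps 3 and 4 give, for $t\ne u$ in $\{1,\dots,n\}$,
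$$F_u-\pi_t(x_u)\ge\tfrac P2(z_t+z_u)-C'\bar\alpha_r+3c_0\Delta\langle\tau\rangle^s-\lambda C''\big(\Delta\langle\tau\rangle^s+\bar\alpha_r\big)>0.$$
They also give, for $1\le t\le n$,
$$\pi_0(x_t)\le c_0\Delta+\lambda C''\Delta<F_t,\qquad\pi_t(0)\le-c_0\Delta+\lambda C''\Delta\le0.$$
Let $f_0=\max_{0\le t\le n}\pi_t$. Then $f_0=\pi_t$ near $x_t$, and $f_0(4be_0)\le8\lambda b^2\le b^2$.

The function $f_0-\frac\lambda2\|\cdot\|^2$ is a maximum of affine functions. Convolve it with a smooth symmetric probability density of small support, and add $\frac\lambda2\|\cdot\|^2$ back. The result $f$ is $C^\infty$ and $\lambda$-strongly convex. It satisfies $f_0\le f\le f_0+b^2$ and $\nabla f(x_t)=g_t$ for $t\le n$.

Let $\mathcal F$ be the intersection of all the coordinate constraints with an $\ell_1$ ball about the origin. Choose its radius $C''\sqrt\Delta$ so that it contains $x_1,\dots,x_{n+1}$ and $4be_0$. In the first $n$ steps the clipped point lies in $\mathcal F$, so it is also the projection onto $\mathcal F$. By induction, Algorithm 1 on $f$ produces exactly $x_1,\dots,x_{n+1}$.

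At any $x\in\mathcal F$, the gradient of $f$ is a convex combination of $\lambda x-be_0$ and the vectors $g_t+\lambda(x-x_t)$. Therefore $\|\nabla f\|_\infty\le K+C''\lambda$ and $\|\nabla f\|_1\le C''$, and entry 0 of the gradient is at least $-b$.

We have $x_t^{(0)}=0$ for $t\le n+1$. In each later step, the unprojected value of this coordinate increases by at most $b\alpha_t\le b/T$. The projection cannot raise it above the positive part of that value, since lowering a coordinate towards 0 preserves feasibility. Thus $x_t^{(0)}\le b$ for all $t\le T$.

On the convex hull of the iterates we obtain $f\ge\pi_0\ge3b^2$, whereas $f^*\le2b^2$. The error is at least $b^2=c_0T^{s-1}/4$. Rescaling completes the proof. ∎

## C. Proof of Theorem 3

Divide $f$ by $\sqrt\epsilon$, so that $\epsilon=1$. Constants $C$ depend only on the quantities listed in the theorem.

Let $x(\sigma)$ interpolate the iterates linearly, with $x(S_t)=x_t$. On $(S_t,S_{t+1})$, put $q(\sigma)=q_t$ and $\zeta(\sigma)=-q_t\dot x(\sigma)$, with the product taken elementwise. Let $e(\sigma)=\mathbb Ef(x(\sigma))-f^*$.

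### Step 1: approximate subgradient inequalities

The optimality condition of the projection is
$$\langle\zeta-p_t,\,x_{t+1}-y\rangle\ge0\qquad\text{for all }y\in\mathcal F.$$
Taking $y=x_t$ gives $\|\dot x\|\le G_2$, and hence $\|\zeta\|\le KG_2$. For $\sigma\in(S_t,S_{t+1})$ it follows that
$$\langle\zeta(\sigma),x(\sigma)-y\rangle\ge\langle p_t,x(\sigma)-y\rangle-C\alpha_t.$$

Let $y$ be $x^*$ or $x(u)$, where $u\le\sigma$. For $j\le t$, let $y_j$ be $x^*$ or $x(\min(u,S_j))$, respectively. Both $x_j$ and $y_j$ are determined before $g_j$ is drawn, so A3 gives
$$\mathbb E\langle g_j,x_j-y_j\rangle\ge\mathbb E[f(x_j)-f(y_j)].$$
Replacing $(x_j,y_j)$ by $(x(\sigma),y)$ costs at most $4G_2^2(S_{t+1}-S_j)$. Sum these inequalities with the weights in (2). The total error is at most $C\sum_{j\le t}\beta^{t-j}\alpha_j+\beta^tG_2D$. This is at most $C\alpha_t$ for all $t$ in case (a), and for $t\ge T/2$ in case (b).

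Consider a time window within this range, and let $\eta$ bound the steps that meet it. Shift the window to $[0,\ell]$. For almost every $\sigma$ in the window and all $0\le u\le\sigma$,
$$\mathbb E\langle\zeta(\sigma),x(\sigma)-x(u)\rangle\ge e(\sigma)-e(u)-C\min(\eta,\sigma-u), \tag{16}$$
$$\mathbb E\langle\zeta(\sigma),x(\sigma)-x^*\rangle\ge e(\sigma)-C\eta. \tag{17}$$
The error bound $C(\sigma-u)$ in (16) follows directly from the Lipschitz bounds.

### Step 2: an energy inequality

For a Lipschitz function $z$,
$$\int_0^\sigma(\sigma-u)^{-s}\dot z(u)\,du=s\int_0^\infty\tau^{-1-s}\big(z(\sigma)-z((\sigma-\tau)_+)\big)\,d\tau.$$
Apply this to $x$ and to $e$, and use (16). We obtain
$$\mathbb E\Big\langle\zeta(\sigma),\int_0^\sigma\frac{\dot x(u)}{(\sigma-u)^s}\,du\Big\rangle\ge\int_0^\sigma\frac{\dot e(u)}{(\sigma-u)^s}\,du-C\eta^{1-s}.$$
Now integrate over $\sigma\in[0,\ell]$. The first term on the right becomes $\int_0^\ell(\ell-u)^{-s}(e(u)-e(0))\,du$. On the left, apply (5) to each coordinate of each sample path. Put
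$$\mathcal R=\mathbb E\sum_i\mathcal E(\dot x_i\mathbf 1_{[0,\ell]}),\qquad\bar e(r)=(1-s)\,r^{s-1}\int_0^ru^{-s}e(\ell-u)\,du.$$
With a constant $c_1>0$ depending only on $K$ and $s$, the result is
$$c_1\ell^{s-1}\mathcal R+\bar e(\ell)\le e(0)+C\eta^{1-s}\ell^s. \tag{18}$$

The same inequality on $[\ell-r,\ell]$, with the energy term dropped, gives $\bar e(r)\le e(\ell-r)+C\eta^{1-s}r^s$. Therefore
$$\bar e\,'(r)=\frac{1-s}r\big(e(\ell-r)-\bar e(r)\big)\ge-C\eta^{1-s}r^{s-1}.$$
Put $\Phi=\eta+\eta^{1-s}\ell^s$. Since $\bar e(0+)=e(\ell)$, integration gives $e(\ell)\le\bar e(\ell)+C\Phi$. Thus (18) yields
$$c_1\ell^{s-1}\mathcal R\le e(0)-e(\ell)+C\Phi. \tag{19}$$
Applying (19) to subwindows also shows that
$$e(\sigma)\le e(u)+C\Phi\qquad(0\le u\le\sigma\le\ell). \tag{20}$$

### Step 3: progress over one window

Let $z=x_i-x_i^*$. Since $q_i$ is nondecreasing and at most $K$, integration by parts gives
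$$-\int_0^\ell q_i\,z\dot z\,d\sigma\le\frac K2\max_{[0,\ell]}z^2\le Kz(0)^2+K\max_{\sigma\le\ell}\Big|\int_0^\sigma\dot x_i\Big|^2.$$
The energy $\mathcal E(w)$ is a positive constant times $\int|\hat w(\xi)|^2|\xi|^{s-1}d\xi$. Also, $\int|\hat{\mathbf 1}_{[0,\sigma]}(\xi)|^2|\xi|^{1-s}d\xi$ is a constant times $\sigma^s$. By the Cauchy–Schwarz inequality, the last maximum is at most $C_s\ell^s\,\mathcal E(\dot x_i\mathbf 1_{[0,\ell]})$, where $C_s$ depends only on $s$.

Sum over the coordinates and use (17):
$$\int_0^\ell e(\sigma)\,d\sigma\le K\,\mathbb E\|x(0)-x^*\|^2+KC_s\ell^s\mathcal R+C\eta\ell.$$
By (19) and (20), there is $C_0=C_0(K,s)$ such that
$$(1+C_0)\,e(\ell)\le C_0\,e(0)+\frac K\ell\,\mathbb E\|x(0)-x^*\|^2+C\Phi. \tag{21}$$

### Step 4: the two schedules

**(a)** Strong convexity gives $\mathbb E\|x(0)-x^*\|^2\le2e(0)/\lambda$. Take $\ell=4K/\lambda$. Then (21) becomes
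$$e(\ell)\le\vartheta\,e(0)+C\Phi,\qquad\vartheta=\frac{C_0+1/2}{C_0+1}<1.$$
Return to unshifted time. Since $S_{t+1}\le\alpha(1+\log t)$, the steps that meet $[k\ell,(k+1)\ell]$ are at most $\alpha\exp(1-k\ell/\alpha)$. Hence
$$e((k+1)\ell)\le\vartheta\,e(k\ell)+C\exp\big(-(1-s)k\ell/\alpha\big).$$
If $\alpha\ge\ell/\log(1/\vartheta)$, then $\vartheta<\exp(-(1-s)\ell/\alpha)$. The recursion and (20) then give $e(\sigma)\le C\exp(-(1-s)\sigma/\alpha)$ for all $\sigma\ge0$. Since $S_t\ge\alpha\log t$, we conclude that $e(S_t)\le Ct^{s-1}$.

**(b)** Let $\eta=\alpha T^{-(1+s)/2}$. Divide $[S_{\lceil T/2\rceil},S_T]$ into $J=\lceil(1+C_0)\log T\rceil$ windows of equal length $\ell$. Then $T\eta/(3J)\le\ell\le T\eta$. Iterating (21), with the distance to $x^*$ bounded by $D$, gives
$$e(S_T)\le\frac{G_2D}T+\frac{3KD^2J}{T\eta}+C\eta T^s\le C\,T^{(s-1)/2}\log T.\qquad∎$$
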